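# Uniform embeddings, Mazur maps and the Lyapunov functional in superreflexive Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $E$ be a separable superreflexive Banach space whose unit sphere embeds uniformly into a Hilbert space. We prove that the unit sphere of $E\oplus\ell_2$ is uniformly homeomorphic to that of $\ell_2$. The same holds for $E$ itself if $E$ contains an unconditional basic sequence. These results follow from a Schröder–Bernstein theorem for the spheres of superreflexive spaces $L_2(E)$, which also shows that the unit ball and the unit sphere of $\ell_2$ are uniformly homeomorphic. Answering a recent question, we prove that every uniformly curved space satisfies the embedding hypothesis.

**Keywords.** Lyapunov functional; Mazur map; Uniform homeomorphism; Superreflexive space; Uniformly curved space.

## 1. Introduction

Let $E$ be a real Banach space with closed unit ball $B_E$ and unit sphere $S_E$. When $E$ is smooth, we write $J$ for its normalized duality mapping and
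$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$$
for its Lyapunov functional. In a Hilbert space, $\phi(x,y)=\|x-y\|^2$.

Wang and Zhang [1] use $\phi$ in place of the squared Hilbert distance to approximate common solutions of mixed variational inequalities, equilibrium problems and fixed point problems. We ask when this substitution is, at the level of uniform estimates, a change of variables.

For a uniformly convex and uniformly smooth space $E$, a *Mazur map* will mean a positively homogeneous, norm preserving bijection $M:E\to\ell_2$ such that
$$\phi(x_n,y_n)\to0\iff\|Mx_n-My_n\|\to0 \tag{1.1}$$
for all bounded sequences $\{x_n\},\{y_n\}$.

A *uniform embedding* is a uniformly continuous injection whose inverse is uniformly continuous on the image. It is a *uniform homeomorphism* if it is onto. We write $E\sim F$ if $S_E$ and $S_F$ are uniformly homeomorphic. The left side of (1.1) is equivalent to $\|x_n-y_n\|\to0$ (see [2]), so a Mazur map exists exactly when $E\sim\ell_2$.

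Mazur found such maps for the spaces $L_p$; see [3, Chapter 9]. Odell and Schlumprecht [4] proved the following extension.

**Theorem OS.** *Let $E$ be an infinite-dimensional Banach space with an unconditional basis. Then $E\sim\ell_2$ if and only if $E$ does not contain the spaces $\ell_\infty^n$ uniformly.*

Related results are due to Chaatit [5] for lattices, to Daher [6] and Kalton for complex interpolation spaces, and to Raynaud [7] for noncommutative $L_p$-spaces. Each construction uses a lattice, analytic or algebraic structure on the space. Some hypothesis is necessary: there is a superreflexive space whose sphere does not even embed uniformly into a Hilbert space [8].

A natural class to consider is that of the *uniformly curved* spaces of Lafforgue and Pisier [9], defined by the decay of a modulus $\Delta_E$ (see Section 4). When this modulus has power decay, the sphere embeds uniformly into a Hilbert space [10]. It is asked in [10, Section 5] whether this holds for every uniformly curved space.

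If uniform continuity is not required, a general recognition theorem is available, due to Toruńczyk [11].

**Theorem T.** *If $X$ is a complete separable metric absolute retract, then $X\times\ell_2$ is homeomorphic to $\ell_2$.*

In this paper we prove a uniform counterpart of Theorem T for separable superreflexive spaces: if $S_E$ embeds uniformly into a Hilbert space, then $E\oplus\ell_2\sim\ell_2$. The summand $\ell_2$ can be removed when $E$ contains an unconditional basic sequence. We then answer the question of [10] affirmatively. The method also shows that $B_{\ell_2}$ and $S_{\ell_2}$ are uniformly homeomorphic; see [3, Chapter 9] for this problem.

The construction is modelled on Hilbert cube topology, in particular on Klee's unknotting trick and the use of cell-like maps and mapping cylinders by West, Chapman and Edwards [12]. We cannot quote that theory, because our spaces are not locally compact. Instead we find a class of uniformly continuous maps in which every member has approximate right inverses belonging to the class. A back-and-forth argument then produces the homeomorphism.

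## 2. Preliminaries

In Sections 2 and 3, **a map always means a uniformly continuous map**. We put $I=[0,1]$ and give finite products the maximum metric. A homotopy $(h_\theta)$ of $V$ is a map $V\times I\to V$. We write $d(f,g)$ for the supremum distance and $\omega_g$ for the modulus of continuity of $g$.

Let $L_2(E)=L_2([0,1];E)$. This space is isometric to $L_2(L_2(E))$ and to its own countable $\ell_2$-sum. We use the following standard facts.

**(F1)** A superreflexive space has an equivalent norm that is uniformly convex and uniformly smooth. Both properties pass to $L_2(E)$, and for such a norm $J$ and $J^{-1}$ are uniformly continuous on bounded sets [3, 13].

**(F2)** We have $\phi(x,y)+\phi(y,x)=2\langle x-y,Jx-Jy\rangle$. Hence, for bounded sequences in a uniformly convex smooth space, $\langle x_n-y_n,Jx_n-Jy_n\rangle\to0$ implies $\|x_n-y_n\|\to0$ [2].

**(F3)** If $E$ is infinite-dimensional, there is a Lipschitz retraction $r:B_E\to S_E$ [14].

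**(F4)** The positively homogeneous extension $U$ of a bounded map from $S_E$ into a Banach space is uniformly continuous on bounded sets. By homogeneity, for each $\eta>0$ there is $K$ such that
$$\|Ux-Uy\|\le\eta(\|x\|+\|y\|)+K\|x-y\|,\qquad x,y\in E. \tag{2.1}$$

In particular, $E\sim F$ exactly when some positively homogeneous bijection $E\to F$ and its inverse are uniformly continuous on bounded sets. Thus $\sim$ respects isomorphisms and finite direct sums.

The first lemma is known [3, Chapter 1]. We include a proof by a mixed variational inequality of Browder type.

**Lemma 2.1.** *Let $C$ be a nonempty bounded closed convex subset of a uniformly convex and uniformly smooth space. If $u:C\to X$ is a uniform embedding into a metric space, there is a map $k:X\to C$ with $ku=\mathrm{id}_C$.*

*Proof.* Choose a bounded, concave, nondecreasing function $\omega$ with $\omega(0)=\omega(0+)=0$ and
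$$|\phi(x,c)-\phi(x,c')|\le\omega(d(uc,uc')),\qquad x,c,c'\in C.$$
For $z\in X$, define the continuous convex function
$$\psi_z(x)=\sup_{c\in C}\big[\|c\|^2-2\langle x,Jc\rangle-\omega(d(z,uc))\big].$$
Let $kz$ be the unique minimizer of $\|\cdot\|^2+\psi_z$ on $C$. If $z=uc$, this function equals $\phi(\cdot,c)$ on $C$, so $kuc=c$.

The point $x=kz$ satisfies
$$2\langle y-x,Jx\rangle+\psi_z(y)-\psi_z(x)\ge0,\qquad y\in C.$$
Since $\omega$ is subadditive, $|\psi_z-\psi_{z'}|\le\omega(d(z,z'))$. Adding the inequalities for $z$ and $z'$ gives
$$\langle kz-kz',Jkz-Jkz'\rangle\le\omega(d(z,z')).$$
Now apply (F2). ∎

A *connector* on $X$ is a map $m:X\times X\times I\to X$ with
$$m(x,y,0)=x,\qquad m(x,y,1)=y,\qquad m(x,x,\theta)=x.$$
If $X$ is bounded and convex, put $\widehat X=X$ and $r=\mathrm{id}$. If $X$ is an infinite-dimensional sphere, let $\widehat X$ be the ball and let $r$ be given by (F3). In both cases $m(x,y,\theta)=r((1-\theta)x+\theta y)$ is a connector. On products we use connectors coordinatewise.

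**Definition 2.2.** A map $g:V\to X$ between nonempty metric spaces is *fine* if, for every $\varepsilon>0$, there is a map $P:X\times V\to V$ such that
$$P(gv,v)=v,\qquad d(gP(x,v),x)\le\varepsilon\qquad(x\in X,\ v\in V).$$
We call $P$ an *$\varepsilon$-lifting* for $g$.

Uniform homeomorphisms and coordinate projections are fine, and so is the product of a fine map with an identity. If $g_1:U\to V$ and $g_2:V\to X$ have liftings $P_1,P_2$ with errors $\varepsilon_1,\varepsilon_2$, then
$$(x,u)\mapsto P_1(P_2(x,g_1u),u)$$
is a lifting for $g_2g_1$ with error $\omega_{g_2}(\varepsilon_1)+\varepsilon_2$. Hence compositions of fine maps are fine.

**Lemma 2.3.** *Let $X$ have a connector and let $g:V\to X$ be a map. Suppose that for every $\varepsilon>0$ there is a homotopy $h$ of $V$ with $h_0=\mathrm{id}$ and $d(gh_\theta,g)\le\varepsilon$ for all $\theta$, satisfying one of the following:*

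*(a) $h_1(V)$ lies in a subset $V_0$ such that $g|_{V_0}:V_0\to X$ is fine;*

*(b) $h_1=sg$ for a map $s:X\to V$ with $d(gs,\mathrm{id})\le\varepsilon$.*

*Then $g$ is fine.*

*Proof.* Put $Q(x,v,\theta)=h_\theta v$ for $0\le\theta\le1$. For $1\le\theta\le2$, put
$$Q(x,v,\theta)=\begin{cases}P_0\big(m(gh_1v,x,\theta-1),h_1v\big)&\text{in case (a)},\\ s\big(m(gv,x,\theta-1)\big)&\text{in case (b)},\end{cases}$$
where $P_0$ is an $\varepsilon$-lifting for $g|_{V_0}$. The formulas agree at $\theta=1$, so $Q$ is a map. Define
$$P(x,v)=Q\big(x,v,\min\{2,d(x,gv)/\varepsilon\}\big).$$
Then $P(gv,v)=v$. If $d(x,gv)\ge2\varepsilon$, then $d(gP(x,v),x)\le\varepsilon$. Otherwise $gv$ and $gh_1v$ are within $3\varepsilon$ of $x$, and $d(gP(x,v),x)\le2\varepsilon+\omega_m(3\varepsilon)$. This bound tends to $0$ with $\varepsilon$. ∎

**Lemma 2.4.** *Let $Y$ be an infinite-dimensional Banach space.*

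*(i) The polar map $S_Y\times I\to B_Y$, $(y,t)\mapsto ty$, is fine.*

*(ii) There is a fine map from a bounded closed convex subset of $Y$ to $S_Y$.*

*Proof.* (i) For $0<\eta<1$, put
$$s(x)=(r(x/\tau),\tau),\quad\tau=\max\{\|x\|,\eta\},\qquad h_\theta(y,t)=m\big((y,t),s(ty),\theta\big).$$
Where $t\ge\eta$, the map $s$ inverts the polar map and $h$ is stationary. Elsewhere, all the polar images involved lie in $\eta B_Y$. So Lemma 2.3(b) applies with $\varepsilon=2\eta$.

(ii) Let $Z$ be a closed hyperplane of $Y$. Then $S_Y$ is Lipschitz equivalent to $S_{Z\oplus_1\mathbb R}$, which consists of two copies of $B_Z$ glued along $S_Z$. We map $2B_Z$ onto this sphere. Send $B_Z$ identically to the upper copy, and send $(2-t)y$, for $y\in S_Z$ and $t\in I$, to the point $ty$ of the lower copy. The maps $s$ and $h$ of (i) extend over the upper copy as the inverse map and the stationary homotopy. Lemma 2.3(b) applies again. ∎

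We say that $X$ *absorbs* $C$ if there are fine maps $(H,R):X\to X\times C$ with $d(H,\mathrm{id})$ arbitrarily small. The next lemma stores a point of $C$ in the last small portion of the mass of a function.

**Lemma 2.5.** *Let $Y=L_2(E)$ with $E\ne\{0\}$. Let $C$ be as in Lemma 2.1, and suppose that $C$ embeds uniformly into $S_Y$. Then $S_Y$ and $B_Y$ absorb $C$.*

*Proof.* **Step 1. The sphere.** In every normed space,
$$\tfrac14\|a-b\|^2\le\big\|\,\|a\|a-\|b\|b\,\big\|\le(\|a\|+\|b\|)\|a-b\|.$$
Hence $f\mapsto\|f(\cdot)\|f$ is a uniform homeomorphism of $S_{L_2(Y)}$ onto the unit sphere $\Sigma$ of $L_1([0,1];Y)$. Since $L_2(Y)$ is isometric to $Y$, it suffices to show that $\Sigma$ absorbs $C$.

By Lemma 2.1 there are maps $u:C\to S_Y$ and $k:S_Y\to C$ with $ku=\mathrm{id}$. Extend $k$ homogeneously and put $\beta(f)=\int_0^1k(f(\xi))\,d\xi$ for $f\in\Sigma$. This is a barycenter of points of $C$, so it lies in $C$. By (2.1), $\beta$ is uniformly continuous.

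Write $p\prec q$ if, for some $\xi$, the function $p$ vanishes almost everywhere to the right of $\xi$ and $q$ vanishes almost everywhere to the left of $\xi$. For $0<\varepsilon<1$, each $f\in\Sigma$ has a unique decomposition
$$f=(1-\varepsilon)H_\varepsilon f+\varepsilon T_\varepsilon f,\qquad H_\varepsilon f,\,T_\varepsilon f\in\Sigma,\quad H_\varepsilon f\prec T_\varepsilon f.$$
If $\xi\le\xi'$ are cutting points for $f$ and $f'$, then
$$\int_\xi^{\xi'}\|f\|=\int_0^{\xi'}(\|f\|-\|f'\|)\le\|f-f'\|_1.$$
Thus $\|f1_{[0,\xi]}-f'1_{[0,\xi']}\|_1\le2\|f-f'\|_1$, and $H_\varepsilon,T_\varepsilon$ are Lipschitz. Also $d(H_\varepsilon,\mathrm{id})\le2\varepsilon$.

We claim that $G=(H_\varepsilon,\beta T_\varepsilon)$ is fine. Given $0<\eta<1$, define
$$s(p,c)=(1-\varepsilon)H_\eta p+\varepsilon\,\|(T_\eta p)(\cdot)\|\,u(c).$$
Then $Gs(p,c)=(H_\eta p,c)$, which is within $2\eta$ of $(p,c)$.

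For $f\in\Sigma$, put $p=H_\varepsilon f$, $q=T_\varepsilon f$, $c=\beta(q)$ and $q'=\|(T_\eta p)(\cdot)\|u(c)$. Join $f$ to $sGf$ by the two successive paths
$$(1-\varepsilon)\big((1-\theta)p+\theta H_\eta p\big)+\varepsilon q,\qquad (1-\varepsilon)H_\eta p+\varepsilon\big((1-\theta)q+\theta q'\big).$$
Since $H_\eta p\prec T_\eta p\prec q$, both paths lie in $\Sigma$ and are displayed in their unique decompositions. Along them, the first coordinate of $G$ stays within $2\eta$ of $p$. The second stays equal to $c$, because $q$ and $q'$ are disjointly supported and $\beta(q)=\beta(q')=c$. Lemma 2.3(b) proves the claim.

**Step 2. The ball.** Translate $C$ so that $0\in C$. Take a fine map $(H,R):S_Y\to S_Y\times C$ with $d(H,\mathrm{id})\le\varepsilon<1$. For $y\in S_Y$ and $t\in I$, put
$$G(ty)=\Big(\frac{\max\{0,t-\varepsilon\}}{1-\varepsilon}\,Hy,\ \min\{1,t/\varepsilon\}\,Ry\Big).$$
This is a map $B_Y\to B_Y\times C$ whose first coordinate is within $2\varepsilon$ of the identity. On the shell $V_0=\{\varepsilon\le\|x\|\le1\}$, identified with $S_Y\times I$, it is the composition of $(H,R)\times\mathrm{id}$ with the polar map times the identity. So $G|_{V_0}$ is fine.

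Let $0<\eta<\varepsilon$. First move each $x$ linearly to $\tau r(x/\tau)$, where $\tau=\max\{\|x\|,\eta\}$. This changes $G$ by at most $(2\eta/\varepsilon)\sup_C\|c\|$.

Next let $P$ be an $\eta$-lifting for $(H,R)$. Move each point $ty$ with $t\ge\eta$ along $t_\theta y_\theta$, where
$$t_\theta=(1-\theta)t+\theta\max\{t,\varepsilon\},\qquad y_\theta=P\big((Hy,(t/t_\theta)Ry),y\big).$$
This homotopy starts at the identity, ends in $V_0$, and is stationary if $t\ge\varepsilon$. If $t<\varepsilon$, then $G(t_\theta y_\theta)=(0,(t_\theta/\varepsilon)Ry_\theta)$ is within $\eta$ of $G(ty)$. By Lemma 2.3(a), $G$ is fine. ∎

Call $X$ *admissible* if it is the unit ball or the unit sphere of an infinite-dimensional uniformly smooth space.

**Lemma 2.6.** *Let $X$ be admissible and $0<\rho\le1/2$. There are homotopies $(\Lambda_z^\theta)$ of $X\times I$, indexed by $z\in X$ and uniformly continuous in all variables jointly, with $\Lambda_z^0=\mathrm{id}$. Their final maps $\Lambda_z^1=(q_z,\lambda_z)$ satisfy:*

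*(P1) $\Lambda_z^1$ is a retraction onto $(X\times\{0\})\cup(\{z\}\times I)$, and $\Lambda_z^1\Lambda_z^\theta=\Lambda_z^1$;*

*(P2) if $q_z(a,t)\ne a$, then both $a$ and $q_z(a,t)$ are within $2\rho$ of $z$;*

*(P3) for some $\gamma>0$, we have $q_z(a,1)=z$ whenever $\|a-z\|\le\gamma$.*

*Proof.* We first introduce rays from $z$. For a ball, put $w=a-z$. For a sphere, put $w=a/\langle a,Jz\rangle-z\in\ker Jz$ when $\langle a,Jz\rangle>0$. Let $\delta=\delta(z,a)=\min\{1,\|w\|\}$, with $\delta=1$ where $w$ is undefined. On a sphere, $\delta=1$ whenever $\langle a,Jz\rangle\le1/2$. Hence $\delta$ is uniformly continuous in both cases. Moreover, $\delta(z,z)=0$ and $\|a-z\|\le2\delta$.

For $0<\delta<1$ and $0\le e\le\delta$, let $[z,a]_e$ be the point $z+ew/\|w\|$, divided by its norm in the case of a sphere. In all cases put $[z,a]_\delta=a$. The map $(z,a,e)\mapsto[z,a]_e$ is uniformly continuous on $\{0\le e\le\delta<1\}$, and
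$$\delta(z,[z,a]_e)=e,\qquad [z,[z,a]_e]_{e'}=[z,a]_{e'}\quad(0\le e'\le e). \tag{2.2}$$

For $(a,t)\in X\times I$, set
$$e=\min\{\delta,2\delta-\rho t\},\qquad\lambda=\max\{0,-e\}/\rho,$$
$$t_\theta=(1-\theta)t+\theta\lambda,\qquad\delta_\theta=\max\{e,(e+\rho t_\theta)/2\}.$$
Then $0\le\lambda\le t$, and $\delta_\theta$ decreases from $\delta$ to $\max\{e,0\}$. Define
$$\Lambda_z^\theta(a,t)=([z,a]_{\delta_\theta},t_\theta).$$
If $\delta\ge\rho$, the first coordinate remains $a$. This gives joint uniform continuity and (P2).

Since $\min\{\delta_\theta,2\delta_\theta-\rho t_\theta\}=e$, the number $e$ is constant along each path. Together with (2.2), this gives $\Lambda_z^1\Lambda_z^\theta=\Lambda_z^1$. The endpoint has $\lambda=0$ if $e\ge0$, and has first coordinate $z$ if $e\le0$. Points with $t=0$ or $a=z$ are fixed. This proves (P1). Finally, $e\le0$ when $t=1$ and $\delta\le\rho/2$, which proves (P3). ∎

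The last lemma is the main step. It reverses a fine map at the cost of finitely many additional variables.

**Lemma 2.7.** *Let $V,X$ be admissible, let $g:V\to X$ be fine, and let $0<\varepsilon\le1/2$. There are an integer $N$ and a fine map*
$$f:X\times W\to V,\qquad W=V\times\widehat V\times I^{N+1},$$
*such that $d(gf(x,w),x)\le8\varepsilon$ for all $(x,w)$.*

*Proof.* Fix an $\varepsilon$-lifting $P$ for $g$ and a point $v_0\in V$. For $x\in X$ and $b\in\widehat V$, put
$$s(x)=P(x,v_0),\qquad\zeta_\theta(b)=P\big(grb,\,m(rb,v_0,\theta)\big).$$
Then $d(gs,\mathrm{id})\le\varepsilon$. The path $\zeta_\theta(b)$ runs from $rb$ to $s(grb)$, and its image under $g$ stays within $\varepsilon$ of $grb$.

**Step 1. Dragging points along these paths.** Choose $0<\rho\le1/2$ with $\omega_g(2\rho)\le\varepsilon$, and apply Lemma 2.6 to $V$. Choose $N$ so that
$$\|\zeta_{i/N}(b)-\zeta_{(i-1)/N}(b)\|\le\gamma\qquad(b\in\widehat V,\ 1\le i\le N).$$
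Let $C=\widehat V\times I^N$. For $a\in V$ and $c=(b,t_1,\dots,t_N)\in C$, define
$$a_0=a,\qquad a_i=q_{\zeta_{i/N}(b)}(a_{i-1},t_i),\qquad D(a,c)=a_N.$$

Each map $(a,b,t)\mapsto(q_{\zeta_{i/N}(b)}(a,t),b)$ is fine. Indeed, apply the homotopy $\Lambda$ and then lower the last coordinate linearly to $0$. By (P1), the value of the map does not change. On $\{t=0\}$ the map is the identity, so Lemma 2.3(a) applies. Composing these maps and finally forgetting $b$, we see that $D:V\times C\to V$ is fine.

We also have
$$d(gD(a,c),ga)\le4\varepsilon. \tag{2.3}$$
This is clear if no step moves the point. Otherwise, apply (P2) at the first and last steps that move it. Each of $a$ and $a_N$ is then within $2\rho$ of the path $\zeta_\theta(b)$, so $ga$ and $ga_N$ are both within $2\varepsilon$ of $grb$.

Put $j(a)=(a,1,\dots,1)\in C$. For $c=j(a)$, property (P3) gives $a_i=\zeta_{i/N}(a)$ inductively. Hence
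$$D(a,j(a))=s(ga). \tag{2.4}$$

**Step 2. A fine map with a prescribed end.** The map
$$V\times C\times I\to V\times C,\qquad(a,c,t)\mapsto\big(a,(1-t)j(a)+tc\big)$$
is fine. To see this, let $0<\eta<1$ and first raise $t$ to $\max\{t,\eta\}$. This changes the value by at most $\eta\operatorname{diam}C$. Then, with $t\ge\eta$, increase $t$ linearly through values $\tau\in[t,1]$ while replacing $c$ by $j(a)+(t/\tau)(c-j(a))$. This keeps the value fixed and ends in $\{t=1\}$, where the map is the identity. Lemma 2.3(a) applies.

Consequently,
$$\Theta(a,c,t)=D\big(a,(1-t)j(a)+tc\big)$$
is fine. By (2.3) and (2.4),
$$d(g\Theta(a,c,t),ga)\le4\varepsilon,\qquad\Theta(a,c,0)=s(ga). \tag{2.5}$$

**Step 3. Definition of $f$.** In $U=X\times V\times C\times I=X\times W$, consider
$$U_0=\{(x,a,c,t):x=ga\},\qquad U_1=U_0\cup\{t=0\}.$$
Define $f_1=\Theta(a,c,t)$ on $U_0$ and $f_1=s(x)$ on $\{t=0\}$. The definitions agree on the intersection by (2.5). If $(x,a,c,0)$ is close to $(ga',a',c',t')$, then $t'$ is small and $x$ is close to $ga'$, so both values of $f_1$ are close to $s(ga')$. Thus $f_1$ is uniformly continuous on $U_1$.

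Now apply Lemma 2.6 to $X$ with $\rho=\varepsilon$, and extend $f_1$ to $U$ by
$$f(x,a,c,t)=f_1\big(q_{ga}(x,t),\,a,\,c,\,\lambda_{ga}(x,t)\big).$$
The point $x'=q_{ga}(x,t)$ is within $4\varepsilon$ of $x$ by (P2). By (2.5) and the choice of $s$, the value of $gf$ is within $4\varepsilon$ of $x'$. This gives the bound $8\varepsilon$.

**Step 4. The map $f$ is fine.** Its restriction to $U_0$ is identified with $\Theta$, so it is fine. The homotopy $\Lambda_{ga}^\theta$, acting on $(x,t)$, deforms $U$ into $U_1$ without changing $f$.

It remains to deform $U_1$ into $U_0$. Let $P'$ be an $\eta$-lifting for $g$, and put $a'=P'(x,a)$. Use the two successive homotopies
$$\big(x,\,m(a,a',\theta),\,c,\,t\big),\qquad\big(m(x,ga',\theta),\,a',\,c,\,t\big).$$
They end in $U_0$. They are stationary on $U_0$, because $P'(ga,a)=a$. They also preserve $\{t=0\}$, where $f=s(x)$. Hence they change $f$ by at most $\omega_s(\omega_m(\eta))$. The map $s$ was fixed before $\eta$ was chosen, so this tends to $0$ with $\eta$. Lemma 2.3(a) completes the proof. ∎

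## 3. Main results

**Theorem 3.1.** *Let $E$ and $F$ be nonzero superreflexive Banach spaces. Suppose that $S_E$ embeds uniformly into $L_2(F)$ and that $S_F$ embeds uniformly into $L_2(E)$. Then*
$$S_{L_2(E)},\qquad B_{L_2(E)},\qquad S_{L_2(F)},\qquad B_{L_2(F)}$$
*are all uniformly homeomorphic.*

*Proof.* Equivalent norms have Lipschitz equivalent spheres and balls. By (F1), we may therefore assume that $Y=L_2(E)$ and $Z=L_2(F)$ are uniformly convex and uniformly smooth. Let $X\in\{S_Y,B_Y\}$ and $V\in\{S_Z,B_Z\}$. We construct a uniform homeomorphism between $X$ and $V$ in four steps.

**Step 1.** *Every bounded subset of $Y$ embeds uniformly into $S_Z$, and every bounded subset of $Z$ embeds uniformly into $S_Y$.*

Let $u:S_E\to Z$ be a uniform embedding. It is bounded, because either $S_E$ has two points or any two of its points are joined by a path of length at most $4$. The positively homogeneous function
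$$Ux=\|x\|\big(u(x/\|x\|),1\big)\in Z\oplus\mathbb R,\qquad U0=0,$$
is a bounded uniform embedding of $B_E$. By homogeneity, for each $\eta>0$ there is $K$ such that both (2.1) and
$$\|x-y\|\le\eta(\|x\|+\|y\|)+K\|Ux-Uy\|$$
hold on $E$. Taking $L_2$-norms shows that $f\mapsto U\circ f$ embeds each bounded subset of $Y$ uniformly onto a bounded subset of $L_2(Z\oplus\mathbb R)$.

The formula $w\mapsto(w,1)/\|(w,1)\|$ embeds this set uniformly into the sphere of $L_2(Z\oplus\mathbb R)\oplus\mathbb R$. That space is isomorphic to a subspace of $Z$. The second assertion follows by symmetry.

By Lemma 2.5, $V$ now absorbs every nonempty bounded closed convex subset of $Y$, and $X$ absorbs every such subset of $Z$.

**Step 2.** *There is a fine map $g_0:V\to X$.*

There is a fine map $C\to X$ from a bounded closed convex set $C\subset Y$. If $X$ is a ball, use the identity, and otherwise use Lemma 2.4(ii). Compose the fine maps
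$$V\to V\times C\to C\to X.$$

**Step 3.** *For every fine map $g:V\to X$ and every $\varepsilon>0$, there is a fine map $g':X\to V$ with $d(gg',\mathrm{id})\le\varepsilon$. The same holds with $X$ and $V$ interchanged.*

Lemma 2.7 gives a fine map $f:X\times W\to V$ with $d(gf(x,w),x)\le\varepsilon/2$, where $W=V\times\widehat V\times I^{N+1}$. As in Step 2, choose a fine map $C_0\to V$ from a bounded closed convex subset of $Z$.

The product $C=C_0\times\widehat V\times I^{N+1}$ is Lipschitz equivalent to a bounded closed convex subset of $Z$, since $Z$ is isomorphic to its finite powers. Hence there is a fine map $(H,R):X\to X\times C$ with $d(H,\mathrm{id})\le\varepsilon/2$. Take $g'$ to be the composition
$$X\to X\times C\to X\times W\to V.$$

**Step 4.** *The spaces $X$ and $V$ are uniformly homeomorphic.*

Starting from $g_0$, use Step 3 repeatedly to obtain fine maps $g_{2k}:V\to X$ and $g_{2k+1}:X\to V$ with
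$$d(g_ng_{n+1},\mathrm{id})\le\varepsilon_n.$$
Here we choose $\varepsilon_n\le2^{-n}$ and, for $n\ge1$, also $\omega_{g_{n-1}}(\varepsilon_n)\le2^{-n}$. Then
$$\begin{aligned}d(g_{n+1},g_{n-1})&\le d(g_{n+1},g_{n-1}g_ng_{n+1})+d(g_{n-1}g_ng_{n+1},g_{n-1})\\&\le\varepsilon_{n-1}+\omega_{g_{n-1}}(\varepsilon_n)\le3\cdot2^{-n}.\end{aligned}$$
Since $X$ and $V$ are complete, the even and odd subsequences converge uniformly to maps $g:V\to X$ and $f:X\to V$. Moreover,
$$d(gf,\mathrm{id})\le\omega_g(d(f,g_{2k+1}))+d(g,g_{2k})+\varepsilon_{2k}\to0.$$
In the same way, $fg=\mathrm{id}$. Thus $f$ and $g$ are mutually inverse and uniformly continuous. ∎

**Theorem 3.2.** *For a nonzero separable superreflexive Banach space $E$, the following are equivalent:*

*(a) $S_E$ embeds uniformly into a Hilbert space;*

*(b) $L_2(E)\sim\ell_2$;*

*(c) $E\oplus\ell_2\sim\ell_2$.*

*If $E$ contains an infinite unconditional basic sequence, they are also equivalent to*

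*(d) $E\sim\ell_2$.*

*Proof.* In (a), the image is separable, so the Hilbert space may be taken to be $L_2([0,1];\mathbb R)$. Theorem 3.1 with $F=\mathbb R$ gives (b).

The space $E$ is complemented in $L_2(E)$, which is isomorphic to its countable $\ell_2$-sum. By Pełczyński's decomposition, $E\oplus L_2(E)$ is isomorphic to $L_2(E)$. So (b) gives
$$E\oplus\ell_2\sim E\oplus L_2(E)\sim L_2(E)\sim\ell_2,$$
which is (c). Each of (c) and (d) clearly implies (a).

Finally, assume (c) and let $Y\subset E$ be the closed span of an unconditional basic sequence. Theorem OS gives $Y\sim\ell_2$. We use a known splitting argument [3, Chapter 9].

Renorm $E$ as in (F1), and let $\sigma(\xi)$ be the element of least norm in the coset $\xi\in E/Y$. The functional $J\sigma(\xi)$ vanishes on $Y$, so
$$\langle\sigma\xi-\sigma\xi',J\sigma\xi-J\sigma\xi'\rangle\le\|\xi-\xi'\|(\|\xi\|+\|\xi'\|).$$
By (F2), the homogeneous section $\sigma$ is uniformly continuous on bounded sets. Hence $(y,\xi)\mapsto y+\sigma\xi$ shows that $Y\oplus E/Y\sim E$. Therefore
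$$E\sim\ell_2\oplus E/Y\sim\ell_2\oplus\ell_2\oplus E/Y\sim\ell_2\oplus E\sim\ell_2.\qquad∎$$

**Remark 3.3.** (1) Unlike the constructions in [4–7], the implication (a) ⇒ (c) uses no lattice, interpolation or algebraic structure. It applies to all separable spaces considered in [1], since uniformly smooth spaces are superreflexive.

(2) We do not know whether (a) implies (d) for every infinite-dimensional separable superreflexive space.

(3) The proof gives no Hölder or Lipschitz estimates for the homeomorphisms, and it does not assert that they preserve convex sets.

**Corollary 3.4.** *Let $E$ be separable, uniformly convex and uniformly smooth, and suppose that it contains an infinite unconditional basic sequence. Then $E$ has a Mazur map if and only if $S_E$ embeds uniformly into a Hilbert space.*

*Proof.* Extend the homeomorphism of Theorem 3.2(d) homogeneously and use (F4) and [2]. For the converse, restrict the Mazur map to $S_E$. ∎

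**Corollary 3.5.** *The unit ball and the unit sphere of $\ell_2$ are uniformly homeomorphic. The same holds in every Banach space $E$ with $E\sim\ell_2$.*

*Proof.* Apply Theorem 3.1 with $E=F=\mathbb R$. For the second assertion, a uniform homeomorphism of spheres extends homogeneously to one of balls. ∎

## 4. Applications to uniformly curved spaces and maximal monotone operators

An operator $T:L_2(\mu)\to L_2(\nu)$ is *fully contractive* if it is a contraction for both the $L_1$-norms and the $L_\infty$-norms. Write $T_E$ for its extension to $E$-valued $L_2$-spaces, and put
$$\Delta_E(\varepsilon)=\sup\{\|T_E\|:T\text{ is fully contractive and }\|T\|_{2\to2}\le\varepsilon\}.$$
The space $E$ is *uniformly curved* if $\Delta_E(\varepsilon)\to0$ as $\varepsilon\to0$ [9]. We first recall an observation of Pisier, with its short proof.

**Lemma 4.1.** *A uniformly curved space is superreflexive.*

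*Proof.* Suppose that $E$ is not superreflexive. By James's criterion [13], for every $n$ there are $x_1,\dots,x_n\in B_E$ and $x_1^*,\dots,x_n^*\in B_{E^*}$ such that $\langle x_j,x_i^*\rangle$ equals $1/2$ for $i\le j$ and $0$ for $i>j$.

Let $h=\sum_{k=1}^n1/k$. Put $T_{ij}=1/(2h(j-i))$ for $i\ne j$, and $T_{ii}=0$. This matrix is fully contractive, and $\|T\|_{2\to2}\le\pi/(2h)$ by Hilbert's inequality. However,
$$n\|T_E\|\ge\sum_{i,j}T_{ij}\langle x_j,x_i^*\rangle=\frac{n(h-1)}{4h}.$$
Letting $n\to\infty$ shows that $\Delta_E(\varepsilon)\ge1/4$ for all $\varepsilon>0$. ∎

The next proof starts from the standard duality between Hilbertian embeddings and Poincaré inequalities, used in related settings by Tessera [15] and Naor [16]. A resolvent then converts the Poincaré inequality into a fully contractive operator of small norm.

**Lemma 4.2.** *Let $E$ be a Banach space, and let $t,s>0$ satisfy $\Delta_E(s^{-1/2})<t/8$. Put $A=8s/t$. There is a function $F$ from $B_E$ into a Hilbert space such that*
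$$\|Fx-Fy\|^2\le A\|x-y\|\quad\text{for all }x,y,\qquad\|Fx-Fy\|\ge1\quad\text{if }\|x-y\|\ge t. \tag{4.1}$$

*Proof.* It suffices to find $F$ on each finite set $\Omega\subset B_E$ containing $0$. Indeed, we can normalize by $F(0)=0$ and take an ultraproduct over these sets.

Suppose that no such $F$ exists on $\Omega$. Let $\mathcal P$ be the set of ordered pairs of distinct points of $\Omega$, and let $\mathcal Q$ consist of the pairs at distance at least $t$. The functions $k(x,y)=\|Fx-Fy\|^2$, with $F$ Hilbert space valued, form a convex cone. Its image under $k\mapsto(k|_{\mathcal Q},k|_{\mathcal P})$ misses the open convex set
$$\{(\alpha,\beta):\alpha_{xy}>1\text{ on }\mathcal Q,\ \beta_{xy}<A\|x-y\|\text{ on }\mathcal P\}.$$

Separation gives nonnegative weights $a$ on $\mathcal Q$ and $b$ on $\mathcal P$, not all zero, such that $\sum ak\le\sum bk$ on the cone and $A\sum b_{xy}\|x-y\|\le\sum a_{xy}$. In particular $a\ne0$. After symmetrizing and normalizing, $a$ is a symmetric probability measure, $b$ is symmetric, and
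$$\sum b_{xy}\|x-y\|\le\frac1A,\qquad\sum a_{xy}(v_x-v_y)^2\le\sum b_{xy}(v_x-v_y)^2\quad(v\in\mathbb R^\Omega). \tag{4.2}$$

Let $a_1$ be the marginal of $a$, and let $\mu$ be the average of $a_1$ and the uniform probability on $\Omega$. Thus $\mu$ has full support and $a_1\le2\mu$. Define
$$(Lv)_x=\frac1{\mu_x}\sum_yb_{xy}(v_x-v_y),\qquad R=(\mathrm{id}+sL)^{-1}=\int_0^\infty e^{-\theta}e^{-\theta sL}\,d\theta.$$
The resolvent $R$ is a stochastic matrix preserving $\mu$. It is therefore a contraction on $L_1(\mu)$, on $L_\infty(\mu)$ and on $L_1(\mu;E)$. Since $a_1\le2\mu$, the operator
$$T:L_2(\mu)\to L_2(a),\qquad(Tv)_{xy}=\tfrac14\big((Rv)_x-(Rv)_y\big),$$
is fully contractive.

For $w=Rv$, we have $s\langle Lw,w\rangle_\mu=\langle v,w\rangle_\mu-\|w\|_2^2\le\|v\|_2^2/4$. So (4.2) gives
$$\|Tv\|_2^2\le\tfrac1{16}\sum b_{xy}(w_x-w_y)^2=\tfrac18\langle Lw,w\rangle_\mu\le\frac{\|v\|_2^2}{s}.$$
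Hence $\|T_E\|\le\Delta_E(s^{-1/2})$.

Let $\iota:\Omega\to E$ be the inclusion. From $\iota-R\iota=sRL\iota$ and (4.2), we obtain $\|\iota-R\iota\|_{L_1(\mu;E)}\le s/A$. It follows that
$$t\le\sum a_{xy}\|x-y\|\le4\|T_E\iota\|_{L_2(a;E)}+4\|\iota-R\iota\|_{L_1(\mu;E)}\le4\Delta_E(s^{-1/2})+\frac{4s}A<t.$$
This is a contradiction. ∎

**Theorem 4.3.** *Let $E$ be a uniformly curved Banach space.*

*(i) The ball $B_E$ embeds uniformly into a Hilbert space.*

*(ii) If $E$ is separable, then $E\oplus\ell_2\sim\ell_2$.*

*(iii) If $E$ is separable and contains an infinite unconditional basic sequence, then $S_E$, $B_E$ and $S_{\ell_2}$ are uniformly homeomorphic.*

*Proof.* For $t=1/n$, Lemma 4.2 gives a function $F_n$ satisfying (4.1) with a constant $A_n$. Normalize by $F_n(0)=0$ and put
$$F=\bigoplus_{n\ge1}2^{-n}A_n^{-1/2}F_n.$$
Then $\|Fx-Fy\|^2\le\|x-y\|$ for all $x,y\in B_E$. Also $\|Fx-Fy\|\ge2^{-n}A_n^{-1/2}$ whenever $\|x-y\|\ge1/n$. This proves (i). Parts (ii) and (iii) follow from Lemma 4.1, Theorem 3.2 and Corollary 3.5. ∎

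Part (i) answers the question of [10]. We finish with the maximal monotone operators considered in [1]. Minty's theorem parametrizes their graphs by a Hilbert space when $E$ is itself a Hilbert space, and Theorem 3.2 gives a uniform version in other spaces.

**Corollary 4.4.** *Let $E$ be as in Corollary 3.4, and let $B:E\to2^{E^*}$ be maximal monotone. Then $S_E$ embeds uniformly into a Hilbert space if and only if there is a bijection from the graph $G(B)$ onto $\ell_2$ which, together with its inverse, is bounded and uniformly continuous on bounded sets.*

*Proof.* By Rockafellar's theorem [17], $J+B$ is onto $E^*$. Hence $\Gamma(x,x^*)=J^{-1}(Jx+x^*)$ maps $G(B)$ onto $E$. It is bounded and uniformly continuous on bounded sets.

For two points of the graph, put $\xi=Jx+x^*$ and $\eta=Jy+y^*$. Monotonicity gives
$$(\|x\|-\|y\|)^2\le\langle x-y,Jx-Jy\rangle\le\|x-y\|\,\|\xi-\eta\|.$$
By (F1) and (F2), $\Gamma$ is injective and its inverse is bounded and uniformly continuous on bounded sets.

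If $S_E$ embeds uniformly into a Hilbert space, compose $\Gamma$ with the Mazur map of Corollary 3.4. Conversely, compose the given bijection with $\Gamma^{-1}$ and restrict to $S_E$. ∎
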